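\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Oi}{\tilde{\mathcal{O}}_\infty}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Consensus of Input-Constrained Agents on Ramp References:\\ A Short Proof via a Time-Weighted Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof that the Reference Governor scheme of Ong and Hou brings heterogeneous linear agents to output consensus on a ramp without violating their input constraints. The setting is theirs: each agent can follow a ramp with a constant input and starts from a feasible state, and the network is uniformly strongly connected. Self-weights, like the other nonzero weights, are taken to be bounded away from zero. The proof rests on one Lyapunov inequality, in which the tracking error is divided by time. It yields finite settling of the governor for an admissible ramp and, with no further work, for an admissible reference that approaches a ramp exponentially. An elementary comparison shows that the projected consensus protocol generates such references. One clause of the original multi-agent theorem, exact agreement of all governors in finite time, is shown to be false in general and is replaced by a necessary and sufficient condition.
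\end{abstract}

\section{Introduction}

Heterogeneous agents are commonly brought to output consensus in two layers. The agents agree on a trajectory of a shared reference model, and each tracks its own copy of it using the Internal Model Principle (IMP) \citep{FW76,WSA11}. Input constraints can be enforced by placing a Reference Governor \citep{GKT95,GCK17} between the layers. Works on the constrained problem include \citet{ODH20}, where the reference model is Lyapunov stable; \citet{HHO26}, where it is periodic and a predictive controller replaces the governor; and \citet{OH20}, where it is a Jordan block that generates ramps. The last of these, called OH below, is the subject of this work. See also \citet{OH21}; only the 2020 arXiv text has been used here, and all comments refer to it.

OH has two theorems. Theorem 1 says that the governor of one agent settles on an admissible ramp in finite time, and Theorem 2 deduces consensus. For a constant reference, the classical settling argument is that the corrections made by the governor die out, so the state nears equilibrium and a full step becomes feasible \citep{GKT95,GCK17}. For a ramp, a change of slope at time $t$ is amplified by a factor of order $t$, and the argument breaks down. OH, whose proof is the only one known to the present author, deals with this by splitting time into two subsequences and bounding the gaps of one of them. It then writes the remaining distance as a product, follows an active row of a linear program along that subsequence, and shows in a further lemma that the resulting series diverges.

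The proof given here replaces these steps by the single inequality (\ref{eq:V}), which holds at every time whatever the governor does. It shows that the tracking error divided by time is summable. The error is therefore small from time to time, and the classical argument applies again. The controller, the error coordinates, the feasibility argument and the idea of appealing to the harmonic series are taken from OH.

The multi-agent step is also made elementary. OH invokes the constrained consensus theorems of \citet{NOP10} and \citet{LR14} and then argues from a time at which consensus has been attained, although there need be no such time. What is required instead is a rate. \citet{NL14} obtain exponential rates for convex sets under hypotheses that include a rooted graph at every instant. Here only intervals occur, and the classical contraction of the maximum minus the minimum \citep{BHOT05,M05} gives the rate directly. The outcome is Theorem 1 of OH in a stronger form, and every assertion of its Theorem 2 except one clause that is false as printed. That clause is corrected in Theorem \ref{thm:2}(iii).

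Section \ref{sec:pre} sets out the model and assumptions. Section \ref{sec:main} treats one agent and Section \ref{sec:multi} the network. Section \ref{sec:ex} contains the counterexample and Section \ref{sec:con} concludes. Theorem \ref{thm:1} is proved in the Appendix.

The notation mostly follows OH. Superscripts $1,2$ select the entries of a vector in $\R^2$ or the columns of a two-column matrix. The Euclidean norm is $\|\cdot\|$, the Euclidean projection onto $W$ is $\Proj_W$, and $\mathbf 1$ is the vector of ones. Inequalities and maxima between vectors are taken entrywise. The phrase ``$a(t)\to b(t)$ exponentially'' means $\|a(t)-b(t)\|=O(\theta^t)$ for some $\theta\in(0,1)$. Exponential decay is preserved by tail sums and by multiplication with a polynomial in $t$. It also passes from $g$ to $f\ge0$ if $f(t+\tau)\le\lambda f(t)+g(t)$ for all large $t$, with $\tau\ge1$ and $\lambda\in[0,1)$ fixed.

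\section{Preliminaries}\label{sec:pre}

This section recalls the setting of OH and keeps its numbering of assumptions.

\subsection{Multi-agent System}

For $i=1,\dots,N$ and $t\ge0$, agent $i$ obeys
\begin{equation}\label{eq:sys}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),
\end{equation}
and must keep $u_i(t)\in\U_i$. Communication is described by row-stochastic matrices $\cP(t)$. The graph $G(t)$ has the edge $(i,j)$, meaning that $i$ hears $j$, when $\cP_{ij}(t)>0$. The assumptions are

\smallskip\noindent
(\textbf{A1}) There are $T\ge1$ and $\bar a>0$ such that the union of any $T$ consecutive graphs is strongly connected, and all diagonal entries and all nonzero entries of $\cP(t)$ are at least $\bar a$.\\
(\textbf{A2}) Each $(A_i,B_i)$ is stabilizable and each $(A_i,C_i)$ is observable.\\
(\textbf{A3}) Agent $i$ measures $x_i$.\\
(\textbf{A4}) Each $\U_i$ is a polytope with $0$ as an interior point.

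\smallskip\noindent
Assumption (A1) spells out two usual conventions that OH leaves implicit: $T$ does not depend on $t$, and the lower bound covers the self-weights. Section \ref{sec:ex} shows that consensus can fail without either one.

\subsection{Internal Model Principle}

Agent $i$ carries a reference state $\omega_i\in\R^2$ with output $y_i^r=Q\omega_i$. The reference model $S$ and the agents satisfy

\smallskip\noindent
(\textbf{A5}) The pair $(S,Q)$ is observable.\\
(\textbf{A6}) $S=\left(\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right)$ with $h>0$.\\
(\textbf{A7}) Each $\left(\begin{smallmatrix}A_i-I&B_i\\C_i&0\end{smallmatrix}\right)$ has full row rank.\\
(\textbf{A8}) Each $A_i$ has $1$ as an eigenvalue.

\smallskip\noindent
Note that $S^{\pm t}$ leaves the second entry of a vector unchanged and that $\|S^{\pm t}\|\le1+ht$. The controller is built from a gain $K_i$ that makes $F_i:=A_i+B_iK_i$ Schur, and from a solution of
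\begin{equation}\label{eq:reg}
A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=Q,\qquad \Gamma_i^1=0.
\end{equation}
The first columns of (\ref{eq:reg}) read $A_i\Pi_i^1=\Pi_i^1$ and $C_i\Pi_i^1=Q^1$, and the second columns can then be solved by (A7). So (\ref{eq:reg}) is solvable exactly when $Q^1\in C_i\ker(A_i-I)$. For scalar outputs this follows from (A2) and (A8). For vector outputs $Q$ has to be chosen accordingly, as it is in OH.

\section{Main Results}\label{sec:main}

One agent is considered in this section, and its index is omitted.

\subsection{The admissible set}

Along a ramp $\omega(t+1)=S\omega(t)$, the IMP input is $Kz+\Gamma^2\omega^2$, where the error $z=x-\Pi\omega$ evolves by $z\mapsto Fz$. The maximal constraint admissible invariant set $\Oi$ therefore consists of the pairs $(z,s)$ with $KF^kz+\Gamma^2s\in\U$ for all $k\ge0$. By definition,
\begin{equation}\label{eq:inv}
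(z,s)\in\Oi\quad\Longrightarrow\quad Kz+\Gamma^2s\in\U\ \text{ and }\ (Fz,s)\in\Oi ,
\end{equation}
and this remains true if the range of $s$ is truncated. OH assumes

\smallskip\noindent
(\textbf{A9}) The pair $\big(\mathrm{diag}(F,1),[K\ \ \Gamma^2]\big)$ is observable,

\smallskip\noindent
so that the set, slightly truncated if necessary, can be computed by the method of \citet{GT91} and stored in the controller as
\begin{equation}\label{eq:O}
\Oi=\{(z,s):\tilde H_xz+\tilde H_ws\le\mathbf 1\}.
\end{equation}
The proofs below apply to any set of the form (\ref{eq:O}) that satisfies (\ref{eq:inv}). For margins $0\le\delta<\epsilon$, let
\begin{align*}
\Oi^\delta&=\{(z,s):\tilde H_xz+\tilde H_ws\le(1-\delta)\mathbf 1\},\\
W_\epsilon&=\R\times\Omega,\qquad \Omega=\{s:\tilde H_ws\le(1-\epsilon)\mathbf 1\},\\
\X_\infty&=\{x:(x-\Pi\alpha,\alpha^2)\in\Oi\text{ for some }\alpha\in W_\epsilon\}.
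\end{align*}
Thus $\Omega$ is a closed interval, $W_\epsilon$ is invariant under $S^{\pm1}$, and $\X_\infty$ is the set of states from which the governor can be started.

\subsection{The Reference Governor}

The governor of OH receives a reference $r(t)\in\R^2$ and applies $S^t\alpha(t)$ in its place. Write
\[
\rho(t)=S^{-t}r(t),\qquad \tx(t)=x(t)-\Pi S^t\alpha(t).
\]
At a time $t\ge1$, the candidates for $\alpha(t)$ and the errors they would produce are
\[
\alpha_\phi=\alpha(t-1)+\phi\,\big(\rho(t)-\alpha(t-1)\big),\qquad z_\phi=x(t)-\Pi S^t\alpha_\phi,\qquad 0\le\phi\le1.
\]
Call $\phi$ \emph{feasible} if $(z_\phi,\alpha_\phi^2)\in\Oi$. This is the constraint of the linear program in OH.

\medskip\noindent\textbf{Algorithm 1} (OH).
\begin{enumerate}
\item At $t=0$, take for $\alpha(0)$ the point of $\{\alpha\in W_\epsilon:(x(0)-\Pi\alpha,\alpha^2)\in\Oi\}$ nearest to $r(0)$.
\item At $t\ge1$, test whether $(F\tx(t-1),\alpha^2(t-1))\in\Oi^\delta$. If so, $\mu(t)$ is the largest feasible $\phi$; if not, $\mu(t)=0$. Set $\alpha(t)=\alpha_{\mu(t)}$.
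\item Apply $u(t)=Kx(t)+(\Gamma-K\Pi)S^t\alpha(t)=K\tx(t)+\Gamma^2\alpha^2(t)$.
\end{enumerate}

\begin{theorem}\label{thm:1}
Let (A2)--(A9) and (\ref{eq:reg}) hold, with $0\le\delta<\epsilon$ and $x(0)\in\X_\infty$. Assume that $r(t)\in W_\epsilon$ for $t\ge1$ and that $d(t):=r(t)-Sr(t-1)\to0$ exponentially. Under Algorithm 1, (i) $\alpha(t)$ is well defined and $u(t)\in\U$ for every $t\ge0$; (ii) there is a finite $t_f$ with $\alpha(t)=S^{-t}r(t)$ for every $t\ge t_f$, and $x(t)\to\Pi r(t)$ and $y(t)\to Qr(t)$ exponentially.
\end{theorem}

See the Appendix for the proof.

\begin{remark}
Theorem 1 of OH is the case $d\equiv0$, $\delta>0$, in which $S^{-t}r(t)=r(0)$. Its original proof depends on $\delta>0$. For $\delta=0$ the test in step 2 is always passed, so Theorem \ref{thm:1} shows that the test may be left out.
\end{remark}

\section{The Multi-agent Case}\label{sec:multi}

The agent index is now restored, and it is assumed that

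\smallskip\noindent
(\textbf{A10}) The sets $W^i_\epsilon=\R\times\Omega_i$ have a common point.

\smallskip\noindent
Starting from arbitrary $\omega_i(0)$, the references follow the projected protocol of OH,
\begin{equation}\label{eq:prot}
\omega_i(t+1)=\Proj_{W^i_\epsilon}\Big(S\sum_{j}\cP_{ij}(t)\,\omega_j(t)\Big).
\end{equation}

\begin{lemma}\label{lem:1}
Under (A1), (A6) and (A10), there is $\bar\omega^0\in\bigcap_iW^i_\epsilon$ such that $\omega_i(t)\to S^t\bar\omega^0$ exponentially for every $i$.
\end{lemma}

\noindent\textbf{Proof:}
For $v\in\R^N$ let $D(v)=\max_iv_i-\min_iv_i$. This is a seminorm, and stochastic matrices do not increase it. Put $\tau=NT$, $\kappa=\bar a^\tau$ and $\Phi(t)=\cP(t+\tau-1)\cdots\cP(t)$. As this product is built up from the identity, the support of a column never shrinks, and by (A1) it grows in every $T$ steps until it is full. So all entries of $\Phi(t)$ are positive, hence at least $\kappa$, and
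\begin{equation}\label{eq:mix}
\min_iv_i\ \le\ [\Phi(t)v]_j\ \le\ \max_iv_i-\kappa D(v)\qquad\text{for all $v$ and $j$.}
\end{equation}
Collect the first and second entries of the $\omega_i$ in $p,s\in\R^N$. Then (\ref{eq:prot}) reads
\[
p(t+1)=\cP(t)\big(p(t)+hs(t)\big),\qquad s_i(t+1)=\Proj_{\Omega_i}\big([\cP(t)s(t)]_i\big).
\]

Fix $t\ge1$ and let $m$ and $M$ be the least and greatest entries of $s(t)$. Take $\gamma_0\in\bigcap_i\Omega_i$ and let $\gamma$ be the point of $[m,M]$ nearest to it. For each $i$, $\gamma$ lies between $\gamma_0$ and $s_i(t)$, so $\gamma\in\Omega_i$ and $\Proj_{\Omega_i}(a)\le\max(a,\gamma)$ for all $a\in\R$. Hence $v(k):=\max(s(k),\gamma\mathbf 1)$ satisfies
\[
v(k+1)\le\max\big(\cP(k)s(k),\gamma\mathbf 1\big)\le\cP(k)v(k).
\]
The extreme entries of $v(t)$ are $\gamma$ and $M$, so (\ref{eq:mix}) gives $s_j(t+\tau)\le M-\kappa(M-\gamma)$. Reversing signs gives $s_j(t+\tau)\ge m+\kappa(\gamma-m)$. These two bounds, and (\ref{eq:mix}) applied to the recursion for $p$, yield
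\[
D(s(t+\tau))\le(1-\kappa)D(s(t)),\qquad
D(p(t+\tau))\le(1-\kappa)D(p(t))+h\sum_{k=t}^{t+\tau-1}D(s(k)).
\]
Therefore $\omega_i(t)-\omega_j(t)\to0$ exponentially for all $i,j$.

For $t\ge1$, the projection in (\ref{eq:prot}) fixes $S\omega_i(t)$ and is nonexpansive, so
\[
\|\omega_i(t+1)-S\omega_i(t)\|\le\|S\|\max_j\|\omega_j(t)-\omega_i(t)\|.
\]
Since $\|S^{-t}\|\le1+ht$, the sequences $S^{-t}\omega_i(t)\in W^i_\epsilon$ have exponentially small increments and mutual differences. They thus converge exponentially to one point $\bar\omega^0\in\bigcap_iW^i_\epsilon$. Multiplying by $S^t$ finishes the proof. $\square$

\medskip\noindent\textbf{Algorithm 2} (OH). At each time, agent $i$ runs Algorithm 1 with $r(t)=\omega_i(t)$ and then updates $\omega_i$ by (\ref{eq:prot}).

\begin{theorem}\label{thm:2}
Let (A1)--(A10) and (\ref{eq:reg}) hold, with $0\le\delta<\epsilon$ and $x_i(0)\in\X^i_\infty$ for all $i$. Under Algorithm 2 there are a ramp $\bar\omega(t)=S^t\bar\omega^0\in\bigcap_jW^j_\epsilon$ and a finite $t_f$ such that, for every $i$:
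\begin{itemize}
\item[(i)] $\omega_i(t)\to\bar\omega(t)$ exponentially;
\item[(ii)] $u_i(t)\in\U_i$ for all $t\ge0$;
\item[(iii)] $\alpha_i(t)=S^{-t}\omega_i(t)$ for all $t\ge t_f$, and $\alpha_i(t)\to\bar\omega^0$ and $x_i(t)\to\Pi_i\bar\omega(t)$ exponentially;
\item[(iv)] $y_i^r(t)\to Q\bar\omega(t)$ and $y_i(t)\to y_i^r(t)$ exponentially.
\end{itemize}
Moreover, $\alpha_i(t)=\bar\omega^0$ for all $i$ and all large $t$ if and only if $\omega_1(t_0)=\dots=\omega_N(t_0)$ for some $t_0\ge1$.
\end{theorem}

\noindent\textbf{Proof:}
Lemma \ref{lem:1} gives (i), and hence $\omega_i(t)-S\omega_i(t-1)\to0$ exponentially. Also $\omega_i(t)\in W^i_\epsilon$ for $t\ge1$. So Theorem \ref{thm:1} applies to each agent from time $0$. Together with (i) it gives (ii)--(iv), with $t_f$ the largest of the $N$ settling times. If the $\omega_i(t_0)$ coincide, their common value lies in every $W^i_\epsilon$. Then (\ref{eq:prot}) keeps $S^{-t}\omega_i(t)$ constant for $t\ge t_0$, and the constant is $\bar\omega^0$ by (i). The ``if'' part now follows from (iii), and so does the ``only if'' part. $\square$

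\begin{remark}
Theorem 2(iii) of OH asserts $\alpha_i(t)=\bar\omega^0$ for $t\ge t_f$ without condition. The last sentence of Theorem \ref{thm:2} shows that this holds precisely in the situation which the proof in OH takes for granted, namely when the references agree in finite time.
\end{remark}

\section{Examples}\label{sec:ex}

Take two agents $x_i(t+1)=x_i(t)+u_i(t)$, $y_i=x_i$, with $\U_i=[-1,1]$, $h=1$, $Q=\Pi_i=[1\ \ 0]$, $\Gamma_i=[0\ \ 1]$, $K_i=-1$, $\epsilon=1/2$ and $\delta=1/4$. Then $F_i=0$, $\Oi=\{(z,s):|s-z|\le1,\ |s|\le1\}$ and $\Omega_i=[-1/2,1/2]$. Let $\cP_{12}=\cP_{21}=1/4$ at all times. All of (A1)--(A10) hold.

Start from $x_1(0)=-x_2(0)=1$ and $\omega_1(0)=-\omega_2(0)=(1,0)$. Then $\omega_1(t)=-\omega_2(t)=(2^{-t},0)$, which forces $\bar\omega^0=0$. Here $\alpha_1(0)=(1,0)$. If $\alpha_1(t-1)=(2^{1-t},0)$, then $x_1(t)=2^{1-t}$, the test is passed, and $\phi=1$ gives the pair $(2^{-t},0)\in\Oi$. Hence $\alpha_1(t)=(2^{-t},0)\ne\bar\omega^0$ for every $t$, and the unconditional clause of OH fails.

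The same agents show the role of the conventions in (A1). With $\cP_{12}=\cP_{21}=1$ the self-weights vanish, and $\omega_1(t)=-\omega_2(t)=((-1)^t,0)$ never agree. Suppose instead that the links of weight $1/4$ are present only at the times $4^k$, $k\ge0$, and that the initial slopes are $\pm1/2$. Between times $4^k+1$ and $4^{k+1}$, the difference $\omega_1^1-\omega_2^1$ then changes by $(3\cdot4^k-1)2^{-k-1}$, so it is unbounded.

\section{Conclusions}\label{sec:con}

Finite settling of the governor of Ong and Hou follows from one inequality, obtained by dividing the tracking error by the growth rate of $S^t$. The inequality tolerates an exponentially decaying drift of the reference. It therefore applies to each agent while the network is still converging, and under (A1)--(A10) it gives constraint satisfaction and exponential output consensus from every feasible initial state.

\section{Appendix}

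\noindent\textbf{Proof of Theorem \ref{thm:1}}

\smallskip\noindent
By (\ref{eq:sys}), (\ref{eq:reg}) and step 3 of Algorithm 1, $x(t)=F\tx(t-1)+\Pi S^t\alpha(t-1)$. Hence
\begin{equation}\label{eq:z}
z_\phi=F\tx(t-1)-\Pi S^t\big(\alpha_\phi-\alpha(t-1)\big),\qquad \tx(t)=z_{\mu(t)}.
\end{equation}

(i) The inclusions $\alpha(t)\in W_\epsilon$ and $(\tx(t),\alpha^2(t))\in\Oi$ hold at $t=0$, where step 1 projects onto a nonempty polyhedron. Suppose they hold at $t-1$. Every $\alpha_\phi$ lies in $W_\epsilon$ by convexity. By (\ref{eq:inv}) and (\ref{eq:z}), $\phi=0$ is feasible, so the closed set of feasible $\phi$ has a largest element. Either branch of step 2 thus picks a feasible value, and the inclusions hold at $t$. Now (\ref{eq:inv}) gives $u(t)\in\U$.

(ii) Since $F$ is Schur, there are a norm $|\cdot|$ and $\lambda\in[0,1)$ with $|Fz|\le\lambda|z|$ for all $z$. Choose $c>0$ such that $|\Pi S^tv|\le c(t+1)\|v\|$ for all $t\ge0$ and $v\in\R^2$. Choose $\eta>0$ such that $\tilde H_xz\le(\epsilon-\delta)\mathbf 1$ whenever $|z|\le\eta$. Then
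\begin{equation}\label{eq:tube}
|z|\le\eta,\quad \alpha\in W_\epsilon\quad\Longrightarrow\quad(z,\alpha^2)\in\Oi^\delta\subseteq\Oi .
\end{equation}

\emph{The error becomes small.} From (\ref{eq:z}),
\[
\frac{|\tx(t)|}{t+1}\le\lambda\frac{|\tx(t-1)|}{t}+c\|\alpha(t)-\alpha(t-1)\|.
\]
The point $\alpha(t)$ lies on the segment from $\alpha(t-1)$ to $\rho(t)=\rho(t-1)+S^{-t}d(t)$, so
\[
\|\alpha(t)-\alpha(t-1)\|+\|\rho(t)-\alpha(t)\|\le\|\rho(t-1)-\alpha(t-1)\|+\|S^{-t}d(t)\|.
\]
Add $c$ times the second inequality to the first. For $V(t):=|\tx(t)|/(t+1)+c\|\rho(t)-\alpha(t)\|$ this gives
\begin{equation}\label{eq:V}
V(t)\le V(t-1)-(1-\lambda)\frac{|\tx(t-1)|}{t}+c\|S^{-t}d(t)\|.
\end{equation}
The last term is summable and $V\ge0$, so $\sum_t|\tx(t)|/(t+1)<\infty$. As $\sum_t1/(t+1)=\infty$, there are arbitrarily large $t$ with $|\tx(t-1)|+|\tx(t)|<\eta$. Let $t_f$ be one of them, so large that $|\Pi d(t)|\le(1-\lambda)\eta$ for all $t>t_f$.

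\emph{The governor reaches the reference.} At time $t_f$ the test is passed, by (\ref{eq:tube}), and $|z_{\mu(t_f)}|<\eta$. If $\mu(t_f)<1$, a slightly larger $\phi$ would still have $|z_\phi|<\eta$ and would be feasible by (\ref{eq:tube}). Hence $\mu(t_f)=1$ and $\alpha(t_f)=\rho(t_f)$.

\emph{It stays there.} Let $t>t_f$, and suppose that $\alpha(t-1)=\rho(t-1)$ and $|\tx(t-1)|\le\eta$. The test is passed, and (\ref{eq:z}) gives $z_1=F\tx(t-1)-\Pi d(t)$, so that
\[
|z_1|\le\lambda|\tx(t-1)|+|\Pi d(t)|\le\eta .
\]
By (\ref{eq:tube}), $\phi=1$ is feasible, whence $\alpha(t)=\rho(t)$ and $\tx(t)=z_1$. By induction this holds for all $t>t_f$. The last display then shows that $x(t)-\Pi r(t)=\tx(t)\to0$ exponentially, and so does $y(t)-Qr(t)=C\tx(t)$. $\square$

\end{document}
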